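# Strategic Experimentation with Private Payoffs: A Short Proof by Myopic Punishment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two players face identical discrete-time bandits on which a single success reveals the risky arm to be good. Actions are public, payoffs are private, and cheap talk is available. Heidhues, Rady and Strack showed that the optimal symmetric experimentation profile is a perfect Bayesian equilibrium outcome for all priors above a threshold that lies strictly below the myopic cut-off. I give a short proof in pure strategies which, like theirs, uses optimistic beliefs off the path of play. A player who skips the first experiment is punished by an opponent who acts myopically from then on. No fixed-point theorem and no equilibrium of the game with public payoffs is needed. With a standard existence theorem to cover simultaneous deviations, the argument extends to any finite number of players and any success probability in $(0,1)$.

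JEL classification: C73, D83.

Keywords: Strategic Experimentation, Two-Armed Bandit, Cheap Talk, Myopic Punishment.

## 1 Introduction

Trying an unfamiliar option is costly, and what one learns from it is often useful to others. Two laboratories testing the same technique would each like the other to run the next trial. If each sees when the other runs a trial but has to ask how it went, however, a free-rider has something to lose: the other laboratory may stop being a source of information.

Heidhues, Rady and Strack (2012), henceforth HRS, show that this threat can overcome free-riding. Their main theorem (Proposition 5) concerns two players with conclusive successes, public actions, private payoffs and cheap talk. It says that the best symmetric experimentation profile is an equilibrium outcome for all priors above some threshold strictly below the myopic cut-off. This paper gives a simpler proof of that theorem under the same assumptions and solution concept.

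HRS deter most deviations through beliefs. A player who sees an unexpected action concludes that her opponent has had a success. She then uses the risky arm forever and reveals nothing, so the deviator is left in autarky. The difficulty lies in the first period, when the deviator cannot have had a success. To handle it, HRS take five steps:

1. They bound the amount of experimentation in all Nash equilibria with public payoffs.
2. They obtain a possibly mixed symmetric Markov equilibrium from Nash's theorem.
3. They bound its payoff by backward induction.
4. They transfer it to the game with private payoffs.
5. They compare payoffs using the convexity of the planner's value.

I replace these steps by an explicit punishment. *After a first-period deviation, the other player acts myopically and the deviator best responds, with results reported truthfully.* The deviator earns at least her autarky value because she best responds. The punisher earns at least as much as the deviator, because she has the same information and maximizes her current payoff. Having experimented once, the punisher can therefore be held to her role by the threat of autarky. Finally, the punishment deters because a myopic player never runs a costly experiment on which the deviator could free-ride.

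I also let the players report in every period. They then share one belief until a success is announced or inferred, and a single comparison with autarky rules out both false reports and unexpected actions by anyone who has experimented. The proof yields an explicit sufficient condition on the prior, from which HRS's continuous-time corollary follows quickly. It also extends to more than two players without their restriction to low success probabilities.

Several ingredients are borrowed. Punishment through beliefs is due to HRS, who relate it to Blume and Heidhues (2006). So is the observation that truthful reporting is easy to sustain. The closest later construction is outlined by Renault, Solan and Vieille (2025, Section 5.2.1). They too read any deviation by a player who has experimented as a success, and they let a player who has not yet experimented choose her starting date optimally. Their game has alternating moves and no messages, and their experimentation phase has the single-agent length, so their construction does not give the theorem considered here. Player-specific punishments go back to Abreu (1988), and withholding experimentation serves as a punishment in the public-payoff games of Hörner, Klein and Rady (2022). What I add is the myopic punisher and the resulting short verification.

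The journal version of HRS (2015) states its implementation result, according to its abstract, for binary messages and a success probability that is not too high. My comparison of proofs and all statement numbers refer to the 2012 text. I do not reprove their separate results on public payoffs and on pessimistic beliefs (Propositions 3 and 6).

Section 2 describes the game and Section 3 the planner's benchmark. Section 4 proves the theorem. Sections 5 and 6 treat short periods and additional players, and Section 7 concludes.

## 2 The Model

Two players interact in periods $t=0,1,\dots$ Each period has two *stages*. First the players simultaneously send public messages in $[0,1]$. Then they simultaneously choose the safe arm $S$ or the risky arm $R$. Actions are public and payoffs are private.

The safe arm pays $0$. The risky arm pays $X_H>0$ (a success) or $X_L<0$ (a failure). The success probability is $\pi\in(0,1)$ in the good state of the world and $0$ in the bad state, and draws are independent given the state. The expected risky payoff is $E_1>0$ in the good state and $E_0<0$ in the bad state. The common prior on the good state is $p\in(0,1)$. Each player maximizes the expected sum of her payoffs, weighted by $(1-\delta)\delta^t$ with $\delta\in(0,1)$.

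Write $q=1-\pi$ and

$$E_p=pE_1+(1-p)E_0,\qquad p^m=\frac{|E_0|}{|E_0|+E_1},\qquad B(n,p)=\frac{pq^n}{pq^n+1-p}.$$

Thus $E_p\ge0$ exactly when $p$ is at least the *myopic cut-off* $p^m$, and $B(n,p)$ is the posterior after $n$ failures.

Call a player *experienced* if she has used the risky arm in an earlier period, and a *novice* otherwise. An *equilibrium* is a perfect Bayesian equilibrium in the sense of HRS. Play is optimal after every history, and Bayes' rule applies whenever possible. In addition, a player's belief about the state may not react to an opponent who has observed no signal beyond those she observed herself. With private payoffs, this means that it may not react to a novice. Two strategy profiles are *path-equivalent* if they induce the same distribution of actions and payoffs.

My strategies treat all nonzero messages alike, so I refer to any such message as $1$.

I use two standard facts about discounted decision problems with countably many states, finitely many actions and bounded rewards (Blackwell 1965). Some pure stationary policy is optimal from every state. Moreover, a policy is optimal if there is no history after which a one-stage deviation improves it.

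## 3 The Planner's Problem

Suppose that a player uses the risky arm for $T$ periods, and afterwards uses it forever if one of $n$ experiments has succeeded and never otherwise. Her payoff is

$$U_p(T,n)=(1-\delta^T)E_p+\delta^T(1-q^n)\,pE_1. \tag{1}$$

This is strictly increasing in $n$.

Consider a planner who sees the results of $N$ players and must give all of them the same action in each period. Let $v_N(p)$ be her value per player, and put

$$c_N=\frac{(1-\delta)|E_0|}{(1-\delta)|E_0|+(1-\delta q^N)E_1}<p^m .$$

As in HRS, write $v^a=v_1$ for the autarky value, $v^{sc}=v_2$ for the symmetric cooperative value, and $p^{sc}=c_2$.

**Lemma 1.**

(a) *It is optimal for the planner to choose $R$ exactly when her belief is at least $c_N$. Her value is $v_N(p)=\max_{T\ge0}U_p(T,NT)$. In particular, $v^{sc}\ge v^a$.*

(b) *There is a $p^\dagger<p^m$ such that every prior $p\ge p^\dagger$ satisfies*

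$$v^{sc}(p)-v^a(p)+(1-\delta)E_p\ \ge\ 0. \tag{2}$$

*Moreover, (2) implies $p\ge p^{sc}$.*

*Proof.* (a) After a success, $R$ is optimal forever. A stationary policy that once chooses $S$ does so forever, since the belief stops moving. The planner therefore only chooses the date $T$ at which to give up, with the payoff from never giving up obtained as $T\to\infty$. By (1),

$$U_p(T+1,N(T+1))-U_p(T,NT)=\delta^T\big[(1-\delta q^N)q^{NT}pE_1-(1-\delta)(1-p)|E_0|\big].$$

This is nonnegative exactly when $B(NT,p)\ge c_N$, which proves (a).

(b) By (a), inequality (2) holds for $p\ge p^m$. At $p^m>c_1$ the single agent chooses some $T\ge1$, so

$$v^a(p^m)=U_{p^m}(T,T)<U_{p^m}(T,2T)\le v^{sc}(p^m).$$

Both value functions are continuous, being maxima of affine functions of $p$ with uniformly bounded slopes. Hence (2) also holds in a neighborhood of $p^m$. Finally, if $p<p^{sc}$, then $v^{sc}(p)=v^a(p)=0$ and $E_p<0$, so (2) fails. □

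The *optimal symmetric profile* has both players choose $R$ exactly when the belief based on their pooled results is at least $p^{sc}$.

## 4 Strategic Experimentation

### 4.1 Public Payoffs

The only public-payoff problem needed is a one-person decision problem. An agent and a partner see each other's results. The partner is programmed to act *myopically*: she chooses $R$ exactly when the common belief is at least $p^m$. Let $w(p)$ be the agent's value, and fix an optimal pure stationary policy $\sigma$, which maps beliefs to actions.

Let

$$d(p)=\delta\big[p\pi E_1+(1-p\pi)\,w(B(1,p))\big].$$

This is the payoff from playing safe once, learning the result of one experiment, and then facing a myopic partner. It will be the payoff from a first-period deviation.

**Lemma 2.**

(a) $v^a\le w\le v^{sc}$.

(b) *When the agent follows $\sigma$ from belief $p$, the partner earns at least $w(p)$.*

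(c) *If $p$ satisfies (2), then $d(p)\le v^{sc}(p)$.*

*Proof.* (a) The agent can ignore her partner, so $w\ge v^a$. Below $p^m$ the partner plays safe until the state is known, so $w=v^a$ there.

For the upper bound, follow $\sigma$ along the path on which all experiments fail. Let $T\ge 0$ be the first period in which the belief is below $p^m$. It is finite because the partner experiments until then. Let $n\le2T$ be the number of experiments before $T$ on this path.

Before $T$, the belief is at least $p^m$ whether or not a success occurs. In each of these periods, the agent's expected payoff is therefore at most that of the risky arm, which is $E_p$. If no success has occurred by $T$, she is in autarky, and by Lemma 1 she can do no better than to give up after some number $k$ of further failures. Hence

$$w(p)\le U_p(T+k,\,n+k)\le U_p\big(T+k,\,2(T+k)\big)\le v^{sc}(p).$$

(b) In every period the two have the same information, and the partner takes the action with the highest expected current payoff.

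(c) If $p\ge p^m$, the partner experiments at once. The agent can then obtain $d(p)$ by starting with $S$, so $d(p)\le w(p)\le v^{sc}(p)$.

If $p<p^m$, then $w(B(1,p))=v^a(B(1,p))$. A single agent can thus obtain $(1-\delta)E_p+d(p)$ by starting with $R$. So $d(p)\le v^a(p)-(1-\delta)E_p$, which is at most $v^{sc}(p)$ by (2). □

### 4.2 Private Payoffs

Lemmas 1 and 2 show that cooperating, being punished and punishing are each worth at least autarky. An experienced player can be threatened with autarky, so she accepts any of these roles. A novice is either best responding already or is deterred by Lemma 2(c).

**Proposition 1 (HRS, Proposition 5).** *If the prior satisfies (2), the two-player game with private payoffs has a pure-strategy equilibrium that is path-equivalent to the optimal symmetric profile. In particular, this holds for all priors $p\ge p^\dagger$, where $p^\dagger<p^m$.*

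*Proof.* **Strategies.** At any history, let $x=B(n,p)$, where $n$ counts all past uses of the risky arm. Define a *script*, which depends on past actions only.

- *Cooperation.* If the players' actions have agreed in every past period, both are to choose $R$ if $x\ge p^{sc}$ and $S$ otherwise.
- *Punishment.* Otherwise, the *offender* is the player who chose $S$ at the first disagreement. She is to choose $\sigma(x)$. The other player is to choose $R$ if $x\ge p^m$ and $S$ otherwise.

A player *raises the alarm* if she is experienced and either sends message $1$ or departs from the script. Only the first stage at which this happens counts, and both players may raise the alarm at that stage.

As long as there has been no alarm, a player who has had a success sends $1$ and chooses $R$. Any other player sends $0$ and follows the script.

After the alarm, both always send $0$. A player whose opponent raised the alarm chooses $R$ forever. A player who raised it alone follows the single-agent rule of Lemma 1 at her own belief.

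On the path of play, the players cooperate, and a first success is announced before the next action. The profile is thus path-equivalent to the optimal symmetric one.

**Beliefs.** Each player conditions on her own results and on the following reading of her opponent.

- Up to and including the stage of the alarm, message $0$ means that the opponent has had no success so far.
- If the opponent raises the alarm, she has had a success, whatever she said earlier. The player is then certain of the good state forever.
- Nothing is inferred from a novice's moves or from moves after the alarm.

These beliefs respect the restriction on novices. They also obey Bayes' rule whenever it applies. Until the alarm, messages are truthful, a scripted action adds nothing to the preceding message, and the only alarms with positive probability are true reports of success. After the alarm, a player either is certain of the good state or faces an opponent whose prescribed moves are constant.

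**Sequential rationality.** A player who is certain of the good state chooses $R$ forever and obtains the highest possible value, $E_1$. A player who raised the alarm alone learns nothing more from her opponent, so the single-agent rule is optimal for her.

It remains to check one-stage deviations by a player without a success, before any alarm. At an action stage, her belief is $x$. If both conform from there on, results are in effect public. Her value is then $v^{sc}(x)$ under cooperation, $w(x)$ if she is the offender, and at least $w(x)$ if she is the punisher. By Lemma 2,

$$\text{conforming is worth at least } v^a(x). \tag{3}$$

There are four cases.

1. *Messages.* A novice's message has no effect. An experienced player obtains $E_1$ from either message if her opponent raises the alarm at the same stage. Otherwise her belief becomes $x$, and having sent $1$ yields $v^a(x)$. By (3), sending $0$ is optimal.

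2. *Actions of an experienced player.* If she departs from the script, she raises the alarm alone and learns nothing more from her opponent. She obtains at most $v^a(x)$, current period included. By (3), she does not gain.

3. *Actions of a novice under punishment.* She is the offender, since the other player has used $R$. Her action raises no alarm and leaves the roles unchanged. She thus faces the decision problem of Section 4.1, in which $\sigma(x)$ is optimal.

4. *Actions of a novice under cooperation.* Nobody has used $R$ yet, so $x=p\ge p^{sc}$ and the script prescribes $R$ to both. Conforming yields $v^{sc}(p)$. Choosing $S$ makes her the offender and yields $d(p)$, which is no larger by Lemma 2(c).

The profile is therefore an equilibrium. The last sentence of the proposition follows from Lemma 1(b). □

An alarm can override an earlier report of failure. The same happens in the equilibrium of HRS when a player reports no success and then unexpectedly uses the risky arm. The Appendix shows that the beliefs are also consistent in the sense of Kreps and Wilson (1982), although Proposition 1 does not require this.

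## 5 A Continuous-Time Limit

Fix $E_0$, $E_1$ and $r,\lambda>0$. For a period length $\Delta>0$, let $\delta=e^{-r\Delta}$ and $\pi=1-e^{-\lambda\Delta}$. This is HRS's discretization of Keller, Rady and Cripps (2005), where the efficient cut-off for $N$ players is

$$p_N^*=\frac{r|E_0|}{r(E_1+|E_0|)+N\lambda E_1}.$$

As periods shrink, the cost of one experiment vanishes while the gain from cooperation does not. Condition (2) therefore eventually holds.

**Corollary 1 (HRS, Corollary 2).** *For each prior $p>p_2^*$, the conclusion of Proposition 1 holds for all sufficiently small $\Delta$.*

*Proof.* We have $U_p(T,NT)=f_N(T\Delta)$, where

$$f_N(s)=(1-e^{-rs})E_p+e^{-rs}(1-e^{-N\lambda s})\,pE_1,$$

$$f_N'(s)=e^{-rs}\big[(r+N\lambda)e^{-N\lambda s}pE_1-r(1-p)|E_0|\big].$$

The derivative is eventually negative, so $f_1$ has a maximizer $s_1\in[0,\infty)$. If $s_1>0$, then $f_2(s_1)>f_1(s_1)$. If $s_1=0$, then $\max f_1=0=f_2(0)$, and $f_2'(0)>0$ because $p>p_2^*$. In both cases $f_2(s)>\max f_1$ for some $s$. Hence

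$$v^{sc}(p)-v^a(p)\ \ge\ f_2\big(\Delta\lceil s/\Delta\rceil\big)-\max f_1,$$

and the right-hand side has a positive limit as $\Delta\to0$. Since $(1-\delta)E_p\to0$, condition (2) holds for small $\Delta$. □

## 6 More Than Two Players

HRS note that their proof of the bound on Markov equilibrium payoffs does not extend beyond two players, and they get around this by taking $\pi$ small. The myopic punishment needs no such restriction.

One new kind of history arises: several players may skip the first experiment while others perform it. No unilateral deviation from the path of play leads there, but an equilibrium must still specify what follows. For this purpose only, I use the following theorem (Federgruen 1978). *A discounted stochastic game with finitely many players, countably many states, finite action sets and bounded rewards has a stationary, possibly mixed, profile that is a Nash equilibrium from every state.*

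**Proposition 2.** *For every $N\ge2$ and all $\pi,\delta\in(0,1)$, there is a $p_N^\dagger<p^m$ with the following property. For all priors $p\ge p_N^\dagger$, the $N$-player game with private payoffs and public messages has an equilibrium that is path-equivalent to the planner's rule in Lemma 1(a).*

*Proof.* Let $w$ now be the value against $N-1$ myopic partners. Parts (a) and (b) of Lemma 2 hold with $v_N$ in place of $v^{sc}$, by the same proof with $n\le NT$. A first-period deviation yields

$$d(p)=\delta\big[p(1-q^{N-1})E_1+(1-p+pq^{N-1})\,w(B(N-1,p))\big].$$

For $p\ge p^m$, we have $d(p)\le w(p)\le v_N(p)$ as before. For $p<p^m$, the deviator is in autarky from the next period on, so

$$(1-\delta)E_p+d(p)=g(p),\qquad\text{where}\quad g(p)=\max_{k\ge0}U_p(1+k,\,N-1+k). \tag{4}$$

The maximum defining $g$ is attained for every $p$, by Lemma 1(a) for a single agent with belief $B(N-1,p)$. Since $N-1+k<N(1+k)$, it follows that $g(p^m)<v_N(p^m)$. Both functions are continuous, as in Lemma 1(b). Hence $d\le v_N$ on $[p_N^\dagger,1)$ for some $p_N^\dagger\in[c_N,p^m)$.

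Use the strategies and beliefs of Proposition 1 with cooperative cut-off $c_N$. A player becomes certain of the good state when anyone else raises the alarm. If exactly one player chose $S$ at the first disagreement, she is the offender and all others act myopically. In these regimes the verification is unchanged.

Suppose instead that several players chose $S$ at the first disagreement and that there has been no alarm. Take as the script a stationary equilibrium of the public-payoff game, whose states are the beliefs $B(n,p)$ and $1$. At belief $1$ it necessarily prescribes $R$. From then on, let only messages raise the alarm, and let beliefs ignore actions. With truthful reports, each action has the same value as in the public-payoff game, so no deviation in actions is profitable. Each player's value in that game is at least $v^a$, since she could ignore the others. Thus (3) holds, and messages are covered by case 1. □

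Corollary 1 extends as well, with $p_N^*$ in place of $p_2^*$ and with mixing allowed after simultaneous deviations. One extra observation raises (1) by at most $\pi E_1$, so for $p<p^m$ equation (4) gives

$$d(p)\le v^a(p)+(N-2)\pi E_1+(1-\delta)|E_p|.$$

The last two terms vanish with $\Delta$. For $p>p_N^*$, the argument of Section 5 with $f_N$ in place of $f_2$ keeps $v_N(p)-v^a(p)$ bounded away from zero. For small $\Delta$, therefore, $p\ge c_N$ and $d(p)\le v_N(p)$, which is all that the construction uses.

## 7 Conclusion

With private payoffs and optimistic off-path beliefs, a player who has experimented once accepts any role that is worth at least autarky. Acting myopically against a best-responding opponent is such a role, and it leaves that opponent no costly experiment to free-ride on. These two observations suffice for the implementation theorem of HRS.

The simplification does not make the off-path beliefs more appealing. As in the original proof, an unexpected safe action can be read as evidence of a success. The equilibria therefore satisfy neither the pessimism requirement of HRS nor the reasonableness requirement of Renault, Solan and Vieille (2025). Condition (2) is sufficient, and I do not claim that it is necessary.

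## Appendix

**Consistency of the beliefs in Proposition 1.** Restrict messages to $\{0,1\}$. Perturb each prescribed move by replacing it, with a small probability, by a fair coin toss. Let this probability be $e^{-1/\varepsilon}$ if the player has had no success and there has been no alarm, and $\varepsilon$ otherwise. The perturbed strategies are completely mixed and converge to the equilibrium as $\varepsilon\to0$.

Fix a private history of player $i$. For each sequence $y$ of results of her opponent $j$, let $L_\varepsilon(y)$ be the product of the probabilities of $j$'s observed moves. Omit the moves that $j$ made as a novice, whose probabilities do not depend on $y$. Player $i$'s posterior is her posterior given her own results, reweighted by $L_\varepsilon$.

Suppose that $j$ did not raise the alarm. Any factors from stages after the alarm are then independent of $y$ and cancel. The remaining product tends to $1$ if $y$ contains no success before $j$'s last message in the remaining stages, and to $0$ otherwise. In the limit, $j$'s reports are believed.

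Suppose that $j$ raised the alarm. Then $L_\varepsilon(y)\le e^{-1/\varepsilon}$ for every $y$ without a success before the alarm. If $y$ begins with a success, then $L_\varepsilon(y)\ge(\varepsilon/2)^\ell$, where $\ell$ is the number of stages so far. Since $e^{-1/\varepsilon}/\varepsilon^\ell\to0$, player $i$ is in the limit certain that $j$ had a success.

These are the beliefs used in the proof. There are countably many histories, so beliefs about the entire sequence $y$ converge at all of them along a subsequence. □
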